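# Iterative Byzantine Vector Consensus in Directed Graphs Is Undecidable in Dimension Three and Above

Claude

*Autonomous unpublished manuscript*

## Abstract

The processes of a synchronous network, given as a directed graph, hold vectors in $\mathbf R^d$, and up to $f$ of them are Byzantine. In an *iterative* algorithm, a process retains only its current vector, sends it to its neighbors, and updates it by a fixed rule. The non-faulty vectors must reach approximate agreement without ever leaving the convex hull of the non-faulty inputs. The graphs that admit such an algorithm are known for $d=1$. For $d\ge2$, Vaidya gave a necessary condition and a different sufficient condition in 2013, and asked for a tight one. We prove the following for every fixed $f\ge1$.

- For every fixed $d\ge3$, it is **undecidable** whether a directed graph admits an iterative algorithm. Hence no computable condition is tight. On the graphs that do admit one, no computable function of the network size bounds the number of rounds needed.
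- For $d=2$, the question is hard for the universal theory of the reals. Hence, unless $\mathrm{NP}=\exists\mathbf R$, no tight condition has violations that can be certified in polynomial time, as the violations of the known conditions can.

We also show, for every $d\ge2$, that Vaidya's necessary condition is not sufficient and his sufficient condition is not necessary.

## 1 Introduction

*Byzantine vector consensus* (BVC) asks the non-faulty processes to agree on a point in the convex hull of their input vectors. It was introduced for complete graphs by Vaidya and Garg [1] and by Mendes and Herlihy [2]. Vaidya and Garg also studied a restricted round structure, in which a process carries nothing but one vector from each round to the next. In a synchronous complete graph of $n$ processes, this structure works exactly when $n\ge(d+2)f+1$. This paper asks in which graphs it works.

**Iterative BVC:** We use the model of Vaidya [3]. The network is a simple directed graph $G$, and a process *hears* its in-neighbors. At most $f$ processes are faulty. They may send arbitrary values, and different values to different listeners. A missing message is read as the zero vector.

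The state $\mathbf v_i[0]\in[0,1]^d$ of process $i$ is its input. In round $t$, the process sends $\mathbf v_i[t-1]$ on its outgoing edges, receives a multiset $Y$ on its incoming edges, and sets
$$\mathbf v_i[t]=T_i(Y,\mathbf v_i[t-1]).$$
We call $\mathbf v_i[t]$ its state *at time $t$*. States are exact real vectors. An algorithm consists of the functions $T_i$ and a number of rounds $t_{\rm end}\ge1$, all of which may depend on $G$ and $\epsilon$. There are three requirements.

- *$\epsilon$-Agreement:* At time $t_{\rm end}$, any two non-faulty states differ by at most $\epsilon$ in every coordinate.
- *Validity:* At all times, every non-faulty state lies in the convex hull of the non-faulty inputs.
- *Termination:* The processes stop after round $t_{\rm end}$.

For given $d$ and $f$, call $G$ **feasible** if such an algorithm exists for every $\epsilon>0$. Vaidya [3] proved that the first condition below is necessary for feasibility and that the second is sufficient. In both, $|F|\le f$.

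- **NC:** For every partition of the processes into $F$, $C$ and non-empty sets $V_0,\dots,V_p$, where $1\le p\le d$, there are $i\ne j$ such that some process of $V_j$ hears at least $f+1$ processes of $V_i\cup C$.
- **SC:** For every partition into $F$, $C$ and non-empty sets $L,R$, some process of $L$ hears at least $df+1$ processes of $R\cup C$, or some process of $R$ hears at least $df+1$ processes of $L\cup C$.

For $d=1$, both reduce to the tight condition of Vaidya, Tseng and Liang [4]. Finding a tight condition for $d\ge2$ is the open problem of [3].

Our main contribution is to show that, for $d\ge3$, no computable condition solves this problem. For every fixed $f\ge1$:

- Feasibility is undecidable for every fixed $d\ge3$ (Theorem 4). For these $d$, the number of rounds needed on feasible graphs has no computable bound (Theorem 6).
- Infeasibility is $\exists\mathbf R$-hard for $d=2$ (Theorem 3).
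- Neither NC nor SC is tight for any $d\ge2$ (Theorem 5).

The proofs apply unchanged if $T_i$ is also told who sent each value, or if $\epsilon$-agreement is replaced by agreement in the limit. We do not determine whether the case $d=2$ is decidable.

Work after [3] has produced other update rules and sufficient conditions [5, 6, 7], and a tight bound on the neighborhood size that guarantees a safe update [8]. These results do not characterize the feasible graphs. Undecidability is known for asynchronous tasks [9, 10], for approximate agreement with values in a graph [11], and for synchronous Byzantine tasks [12]. There the task is the input. Here the task is fixed, and only the communication graph varies.

We borrow two ideas. Contraction by averaging with a point common to all processes comes from [1]. Placing the configurations of a counter machine on a parabola, so that convex hulls create no false configurations, is due to Monniaux [13]. In our setting a machine's transitions cannot be written into the instance, because the algorithm designer chooses the update rules. The main work is to make the edges of a graph enforce these transitions on *every* valid algorithm, while still allowing one algorithm to succeed from all inputs and with all fault sets.

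### Our Notations

Throughout, $d\ge2$ and $f\ge1$. We write $\mathcal H(Y)$ for the convex hull of a multiset $Y$, and $[x,y]$ for a segment. Following [1], for $|Y|>f$ let
$$\Gamma(Y)=\bigcap_{Y'\subseteq Y,\ |Y'|=|Y|-f}\mathcal H(Y').$$
If this compact convex set is non-empty, $\sigma(Y)$ is its lexicographically least point. The first fact below is Lemma 1 of [1], a consequence of Tverberg's theorem. The other two follow from the definition.

- **(Γ1)** If $|Y|\ge(d+1)f+1$, then $\Gamma(Y)\ne\emptyset$.
- **(Γ2)** If $Y_0\subseteq Y$ and $|Y_0|\le f$, then $\Gamma(Y)\subseteq\mathcal H(Y-Y_0)$.
- **(Γ3)** If $Y'\subseteq Y$ and $|Y'|>f$, then $\Gamma(Y')\subseteq\Gamma(Y)$. In particular, a value that occurs at least $f+1$ times in $Y$ belongs to $\Gamma(Y)$.

## 2 From Convex Circuits to Graphs

We first define a geometric model of computation and translate it into communication graphs.

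### 2.1 Convex Circuits

A *convex circuit* $\mathcal N$ has *sources* $1,\dots,k$, where $k\ge2$, and finitely many *gates*. Sources and gates are its *elements*. Each gate is a *join* or a *meet*, and its inputs are two distinct elements other than itself. Cycles are allowed. Certain pairs of distinct elements are designated as *targets*, and these include all pairs of sources.

A *placement* is a tuple $p=(p_1,\dots,p_k)$ of points in $\mathbf R^d$. In a *run* on $p$, source $j$ always has value $p_j$, and the gates start with no value. Each step either does nothing or makes one of the following assignments:

- A join receives any point in the convex hull of the values currently held by its inputs. One input with a value is enough.
- A meet whose two inputs hold the same value receives that value.

A gate keeps its value until it is assigned again. A run *succeeds* if, at its end, the two elements of some target hold the same value.

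**Definition 1.** $\mathcal N$ is *winning* if there is an integer $T\ge1$ such that every placement has a successful run of $T$ steps.

**Definition 2.** A *barrier* for $\mathcal N$ consists of a placement $p$ and a non-empty convex set $K_a\subseteq\mathbf R^d$ for each element $a$, such that:

- **(B1)** $K_j=\{p_j\}$ for every source $j$.
- **(B2)** For a gate $u$ with inputs $a,b$, we have $K_u\supseteq K_a\cup K_b$ if $u$ is a join, and $K_u=K_a\cap K_b$ if $u$ is a meet.
- **(B3)** For every target $\{a,b\}$, there is a non-empty open set $O_{ab}$ such that $[x,y]\cap[x,y']=\{x\}$ for all $x\in O_{ab}$, $y\in K_a$ and $y'\in K_b$.

Condition (B3) holds for disjoint $K_a,K_b$ in two situations. If both sets are compact, take for $O_{ab}$ an open slab that separates them. If both lie in one hyperplane, take the complement of that hyperplane.

### 2.2 The Graph $G(\mathcal N)$

The graph contains large cliques, called *cells*, and sets of $f+1$ processes, called *alarms*. When the members of an alarm agree, all cells can safely move toward their value. Some alarm will agree automatically unless the faulty set is exactly one particular set $Z$. In that case the rest of the graph is fault-free, and it can make an alarm agree by carrying out a successful run.

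Let $m=(d+2)f+1$. Let $\Lambda$ be the number of targets plus $f(f+1)$, and let $M=m\Lambda$. Then $M\ge mk$, $M\ge f(f+1)$ and $M>3f$. There will be $\Lambda$ alarms. The five kinds of processes below are disjoint, and all their incoming edges are listed.

1. **Cells.** A cell is a complete directed graph on $M$ processes. It is divided into $\Lambda$ *teams* of size $m$, one for each alarm. Every member of a team also hears all members of that team's alarm. There is one *source cell* for each source, there are $d+1$ *corner cells*, and there are the private cells introduced below. A fixed set of $f$ processes in the cell of source $j$ is the *port* of $j$.

2. **The clock and the guides.** Fix a set $Q$ consisting of $mj$ processes from the cell of source $j$, for each $j$. One process, the *clock*, hears $Q$. Each *guide* hears $Q$ and the clock.

3. **Stages.** A gate $u$ with inputs $a,b$ has *stages* $u^0,\dots,u^{f+2}$. A stage consists of $f$ processes with the same in-neighbors. The *port* of $u$ is $u^{f+2}$.
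   - Stage $u^0$ hears the ports of $a$ and $b$.
   - Stage $u^1$ hears $u^0$ and $u^{f+2}$.
   - For $2\le i\le f+2$, stage $u^i$ hears $u^{i-1}$.

   In addition, every stage hears a private cell of its own. Every stage except stage $u^0$ of a meet also hears $f$ guides of its own.

4. **The set $Z$.** It consists of $f$ processes, each of which hears the first corner cell.

5. **Alarms.** These are of two types.
   - Each target $\{a,b\}$ has a *target alarm*. Each of its $f+1$ members hears the ports of $a$ and $b$, and a private cell of its own.
   - Fix disjoint sets $Q_0,\dots,Q_f$, each consisting of $f$ processes from every corner cell. For each $z\in Z$ and $0\le i\le f$, there is a *spare alarm* $(z,i)$, whose $f+1$ members hear $z$ and $Q_i$.

For fixed $d$ and $f$, the graph is computable from $\mathcal N$ in polynomial time. In particular, it does not depend on the number $T$ in Definition 1.

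### 2.3 Necessary Condition for Iterative BVC in $G(\mathcal N)$

Suppose that a process with state $x$ receives $Y$. Call its update *admissible* if the new state belongs to
$$\mathcal A(x,Y)=\bigcap_{Y_0\subseteq Y,\ |Y_0|\le f}\mathcal H\big(\{x\}\cup(Y-Y_0)\big).$$
The next lemma is the indistinguishability argument used in [1, 3].

**Lemma 1.** *In any graph, an iterative algorithm that satisfies validity has $T_i(Y,x)\in\mathcal A(x,Y)$ whenever $x$ and all members of $Y$ lie in $[0,1]^d$.*

**Proof:** Fix $Y_0$. Consider an execution in which the senders of $Y_0$ are faulty and send these values to $i$ in round 1. The other in-neighbors of $i$ have the values in $Y-Y_0$ as inputs. All remaining processes, including $i$, have input $x$. Validity at time 1 gives $T_i(Y,x)\in\mathcal H(\{x\}\cup(Y-Y_0))$. $\square$

**Theorem 1.** *If $\mathcal N$ has a barrier, then $G(\mathcal N)$ is infeasible. More precisely, let $Z$ be faulty and always send each listener that listener's own input. Then there are inputs in $[0,1]^d$ for which two non-faulty processes stay forever at $0$ and $(1,0,\dots,0)$, under every sequence of admissible updates.*

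**Proof:** Let $\Delta$ be the simplex spanned by the origin and the unit vectors. Choose $q_u\in K_u$ for each gate $u$. Shrink and translate the barrier so that the interior of $\Delta$ contains every $p_j$ and $q_u$ and intersects every $O_{ab}$.

Next choose a point for each alarm member, one at a time. It is taken from $O_{ab}\cap\operatorname{int}\Delta$ for the alarm of target $\{a,b\}$, and from $\operatorname{int}\Delta$ for a spare alarm. It must avoid every line through two distinct earlier points, where the vertices of $\Delta$, the $p_j$ and the $q_u$ count as earlier points. This is possible because $d\ge2$.

Assign a region to each non-faulty process as follows, and give the process any input in the intersection of its region with $\Delta$.

| Processes | Region |
|---|---|
| corner cells | one vertex of $\Delta$ per cell, all different |
| cell of source $j$ | $\{p_j\}$ |
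| stages of gate $u$ | $K_u$ |
| private cells of these stages | $\{q_u\}$ |
| an alarm member, and its private cell if any | the point chosen for that member |
| clock and guides | $\Delta$ |

Admissible updates keep all non-faulty states in $\Delta$. We show by induction on time that they also keep each state in its region. To *drop* at most $f$ senders means to take their values as $Y_0$.

- *A member of a cell located at $x$.* Let $y\ne y'$ be the positions of two members of its alarm. Dropping all but one alarm member shows that the new state lies in $[x,y]\cap[x,y']$. Either $x\in\{y,y'\}$, or $x,y,y'$ are not collinear. In both cases the intersection is $\{x\}$.
- *A member of a stage of $u$ that has guides.* Drop the guides. By (B2), all remaining values lie in $K_u$.
- *A member of stage $u^0$ of a meet.* Drop the port of $b$. All remaining values lie in $K_a$, because $K_u\subseteq K_a$. By symmetry the new state also lies in $K_b$, and hence in $K_u$.
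- *A target alarm member at $x$.* Dropping each port in turn shows that the new state lies in $[x,y]\cap[x,y']$ for some $y\in K_a$ and $y'\in K_b$. By (B3), it equals $x$.
- *A spare alarm member at $x$.* The message from $z$ is $x$. Drop the $f$ senders at one vertex of $\Delta$. This shows that the barycentric coordinate belonging to that vertex cannot increase. Since this holds for every vertex, the state remains $x$.

Thus the corner cells never move. By Lemma 1, no valid iterative algorithm achieves $\epsilon$-agreement for $\epsilon<1$. $\square$

### 2.4 Sufficient Condition for Iterative BVC in $G(\mathcal N)$

Suppose that $\mathcal N$ is winning. For each placement $p$, fix a successful run of $T$ steps, and let $\mathrm{val}^p_j(u)$ be the value of $u$ after step $j$. All these values lie in $\mathcal H(p)$. Put
$$\lambda=f+3,\qquad P=\lambda T,\qquad c_\tau(p)=p_1+\frac{\tau}{P}(p_2-p_1)\quad(0\le\tau<P).$$

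A multiset *encodes* $p$ if $p_1,\dots,p_k$ are distinct and the multiset consists of $mj$ copies of $p_j$ for each $j$. An encoding determines $p$. If one extra point is added to an encoding, that point is the only value whose multiplicity is not divisible by $m$, so both it and $p$ can be recovered.

---

**Iterative BVC algorithm** for $G(\mathcal N)$, with $\mathcal N$ winning:

1. *Cell members.* Let $Y$ consist of the received values and the process's own state. Let $R$ be the set of distinct values that occur at least $f+1$ times in $Y$.
   - (a) If at most $f+1$ members of $Y$ have values outside $R$, move to the average of $R$.
   - (b) Otherwise, move to the average of the list consisting of the points of $R$ and the points $\sigma(Y')$, for all $Y'\subseteq Y$ of size $(d+1)f+1$.

In the remaining rules, $Y$ consists of the received values only.

2. *Stage members and target alarm members.* If some value occurs at least $M$ times in $Y$, delete $M$ copies of it to obtain $Y'$, and move to $\sigma(Y')$ provided $\Gamma(Y')\ne\emptyset$. In all other cases, move to $\sigma(Y)$.
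3. *Members of $Z$ and of spare alarms.* Move to $\sigma(Y)$.
4. *The clock.* If $Y$ encodes $p$, move from $c_\tau(p)$ to $c_{(\tau+1)\bmod P}(p)$, and from any other state to $c_0(p)$. If $Y$ encodes no placement, move to $\sigma(Y)$.
5. *Guides of a stage of $u$.* If $Y$ is an encoding of $p$ together with the point $c_\tau(p)$, let $j=\lfloor\tau/\lambda\rfloor+1$. Move to $\mathrm{val}^p_j(u)$, or to $p_1$ if that value is undefined. If $Y$ is not of this form, move to $\sigma(Y)$.

---

The required points $\sigma(\cdot)$ exist by (Γ1). In Rule 2 we have $|Y|\le M+3f<2M$, so the deleted value is unique.

**Theorem 2.** *If $\mathcal N$ is winning, then $G(\mathcal N)$ is feasible.*

**Proof:** Fix an execution, with faulty set $F$. An alarm *rings* at time $t$ if its members are all non-faulty and have the same state at that time. The proof has three parts.

**Part I: Validity.** Every rule returns a point of $\Gamma(Y)$. This follows from (Γ3) and convexity. For Rules 4 and 5, note that each $p_j$ occurs at least $f+1$ times, so $\mathcal H(p)\subseteq\Gamma(Y)$. By (Γ2), every new state is a convex combination of the non-faulty values in $Y$. Hence the convex hull of the non-faulty states never grows.

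**Part II: Some alarm rings in every interval $[s,s+2P+4]$.**

Suppose first that $F\ne Z$. Since $|F|\le|Z|$, some $z\in Z$ is non-faulty. As $i$ ranges over $0,\dots,f$, the unions of $Q_i$ with alarm $(z,i)$ are pairwise disjoint, so one of them avoids $F$. The members of that alarm receive the same multiset in every round. It therefore rings at every time $t\ge1$.

Now let $F=Z$, and suppose that no alarm rings in the interval. All assertions below concern times in the interval. Only spare alarms hear $Z$. Therefore, from time $s+1$ on, states are equal within each team, within each stage, and among the guides of each stage.

*The cells become stationary.* From time $s+1$ on, every value held in a cell is held by at least $m$ of its members. No alarm supplies $f+1$ equal values. Thus each cell member applies Rule 1(a), with $R$ equal to the set of values held in its cell. From time $s+2$ on, each cell is unanimous and does not move.

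Let $p$ be the placement given by the source cells. If two of its points coincide, their target alarm rings at time $s+3$ by Rule 2. So the points are distinct. The clock then cycles through the points $c_\tau(p)$, and is at $c_0(p)$ at some time $t^*\in[s+3,s+P+2]$.

Put $t_j=t^*+1+j\lambda$ for $0\le j\le T$, and omit the superscript $p$. At times $t_{j-1},\dots,t_j-1$, all guides of $u$ hold $\mathrm{val}_j(u)$, if this value is defined.

*How a stage moves.* Since private cells are unanimous, Rule 2 deletes exactly the contribution of the private cell. This has two consequences.

- *Observation 1:* If the remaining $2f$ values are all equal, the process moves to their common value.
- *Observation 2:* If the remaining values are $f$ copies each of $x$, $y$ and $h$, with $h\in[x,y]$, the process moves to $h$. Indeed, deleting $f$ values leaves either a copy of $h$ or copies of both $x$ and $y$, so $h\in\Gamma(Y')$. Also, $\Gamma(Y')\subseteq[x,h]\cap[h,y]=\{h\}$.

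*The stages follow the run.* We claim that at time $t_j$, stages $u^1,\dots,u^{f+2}$ hold $\mathrm{val}_j(u)$ whenever this value is defined. This is vacuous for $j=0$. Assume it for $j-1$.

Suppose that $u$ has a value and is not assigned in step $j$. Its guides and its stages $u^1,\dots,u^{f+2}$ all hold that value at time $t_{j-1}$. By Observation 2 for $u^1$ and Observation 1 for the later stages, these stages keep it through time $t_j$.

Suppose instead that $u$ is assigned in step $j$. Its inputs are not assigned in this step, so the ports of those that have values hold them throughout $[t_{j-1},t_j]$. Stage $u^0$ therefore holds $\mathrm{val}_j(u)$ at times $t_{j-1}+1,\dots,t_j$. This follows from Observation 2 for a join and from Observation 1 for a meet. Applying the observations to the successive stages, $u^i$ holds this value at times $t_{j-1}+i+1,\dots,t_j$. Since $\lambda=f+3$, the claim follows.

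The run succeeds, so the two ports of some target agree at time $t_T$. By Observation 1, its alarm rings at time $t_T+1\le s+2P+4$. This is a contradiction.

**Part III: A ring contracts all non-faulty states.**

Suppose that an alarm rings at time $t$ with value $c$. Fix a coordinate. Let $[\mu,\Omega]$ be its range over the non-faulty states at time $t$, and let $\rho=\Omega-\mu$. Call a point *$\delta$-low* if this coordinate is at most $\Omega-\delta$. We treat the case in which $c$ is $\rho/2$-low. The other case is symmetric.

Rule 1 averages at most $1/\beta$ points, where $\beta=2^{-(M+f+2)}$. By Part I, from time $t$ on, none of these points exceeds $\Omega$ in the chosen coordinate. In every cell, the non-faulty members of the ringing alarm's team have $c\in R$. They are therefore $\beta\rho/2$-low at time $t+1$.

Suppose that, at some time after $t$, all non-faulty members of one team are $\delta$-low. There are at least $m-f=(d+1)f+1>f+1$ of them. For any non-faulty member of the same cell, the average in Rule 1 then includes a $\delta$-low point. In case (a), one of their values belongs to $R$. In case (b), some $Y'$ consists entirely of their values. Hence all non-faulty members of the cell are $\beta\delta$-low one round later.

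Let $D=2f+8$, and let *low* now mean $\beta^D\rho/2$-low. We have shown that all non-faulty cell members are low at times $t+2,\dots,t+D$. A non-faulty process outside the cells is low whenever its non-faulty in-neighbors were low one round earlier. The following statements about non-faulty processes thus hold from the indicated time through time $t+D$.

1. The clock and $Z$ are low from time $t+3$. The guides and spare alarms are low from time $t+4$.
2. For each gate $u$, at least one of the $f+1$ stages $u^2,\dots,u^{f+2}$ has no faulty process among its guides or in its private cell. Apply (Γ2), with $Y_0$ the $f$ values from the preceding stage. It shows that this stage is low from time $t+5$, whatever the preceding stage holds.
3. Passing along the remaining stages, every port is low from time $t+f+5$.
4. The target alarms are therefore low from time $t+f+6$, and each stage $u^i$ is low from time $t+f+6+i\le t+D$.

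Thus every non-faulty process is low at time $t+D$. Together with Parts I and II, this shows that the range of each coordinate is multiplied by at most $1-\beta^D/2$ in every $2P+4+D$ rounds. This bound is independent of the inputs and of the faulty processes. A sufficiently large $t_{\rm end}$ gives $\epsilon$-agreement. $\square$

## 3 Two Dimensions

We begin with two devices that are available in every dimension.

**Terms.** A *term* is an expression formed from sources with $\vee$ (join) and $\wedge$ (meet). Each use of a term in a circuit is a tree of fresh gates. Given a placement, the *value set* of a term is obtained by reading source $j$ as $\{p_j\}$, $\vee$ as the convex hull of the union, and $\wedge$ as intersection.

A run can give the root of a term any point of its value set, assigning each gate of the term at most once. This follows by induction: at a meet, give the desired point to both subterms, and at a join, write it as a convex combination of at most one point from each value set. Also, value sets satisfy (B2).

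**Forbidden splits.** A *split* is a pair $\{I,J\}$ of disjoint non-empty sets of sources with $|I\cup J|\le d+2$. It *occurs* in a placement if the two convex hulls intersect. By Radon's theorem, a set of at most $d+2$ sources is affinely dependent exactly when a split within it occurs. If every $d+1$ of $d+2$ points are affinely independent, exactly one split among them occurs. It is given by the signs of their affine dependence.

To *forbid* a split is to add the target $\{\bigvee I,\bigvee J\}$ to the circuit. If a forbidden split occurs, there is a successful run of at most $d$ steps. If it does not occur, the two value sets are disjoint and compact, so they satisfy (B3).

Recall that $\exists\mathbf R$ is the class of problems reducible in polynomial time to the existential theory of the reals. We use the theorem of Mnëv and Shor [14, 15] (see also [16, Section 4]) that the following problem is $\exists\mathbf R$-complete. Given an alternating function $\chi$ from ordered triples of distinct elements of $\{1,\dots,k\}$ to $\{+,-\}$, decide whether there are $k$ points in the plane whose triples have the orientations $\chi$.

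**Theorem 3.** *For $d=2$ and every fixed $f\ge1$, deciding that a directed graph is infeasible is $\exists\mathbf R$-hard.*

**Proof:** Let $\chi$ be given, with $k\ge4$. For each quadruple $g<h<i<j$, attach to its members the signs
$$\chi(h,i,j),\quad-\chi(g,i,j),\quad\chi(g,h,j),\quad-\chi(g,h,i).$$
In a realization of $\chi$, these are the signs of the affine dependence of the four points. If both signs appear, call the resulting split *permitted*. Form a circuit $\mathcal N$ on $k$ sources by forbidding every split that is not permitted. It has size $O(k^4)$.

If $p$ realizes $\chi$, then no forbidden split occurs. The value sets form a barrier, and $G(\mathcal N)$ is infeasible by Theorem 1.

Conversely, suppose that no forbidden split occurs in some placement $p$. Then no three points are collinear, and each quadruple has its permitted split. Hence the orientations of $p$ agree with $\chi$ on all triples of a quadruple, or disagree on all of them. Any two triples are linked by a sequence of triples in which consecutive ones lie in a common quadruple. So $p$ or its mirror image realizes $\chi$.

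Thus, if $\chi$ is not realizable, a forbidden split occurs in every placement. Then $\mathcal N$ is winning, and $G(\mathcal N)$ is feasible by Theorem 2. $\square$

A partition that violates NC or SC can be checked in polynomial time. By Theorem 3, a tight condition with this property for $d=2$ would imply $\mathrm{NP}=\exists\mathbf R$.

## 4 Three or More Dimensions

Fix $d\ge3$. We construct circuits that simulate two-counter machines. The placement is arbitrary, so the circuit must first extract an exact coordinate system from it.

### 4.1 Coordinates and Constants

The sources are $a_0,\dots,a_3,b_1,\dots,b_d$, and we use the same names for their positions. Fix a placement $p^*$ in which any $d+1$ sources are affinely independent and each segment $[a_0,a_i]$, $1\le i\le3$, crosses the simplex $\mathcal H(b_1,\dots,b_d)$. To obtain one, start with $a_1=a_2=a_3$ and a segment that crosses the simplex transversally at its centroid, and then perturb.

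Forbid every split that does not occur in $p^*$. This includes all pairs of single sources. Call a placement *regular* if no forbidden split occurs in it.

In a regular placement, any $d+1$ sources are affinely independent, and the split that occurs among $a_0,a_i,b_1,\dots,b_d$ is the same as in $p^*$. Hence $a_0,\dots,a_3$ span a tetrahedron, and the value set of
$$w_i=(a_0\vee a_i)\wedge(b_1\vee\dots\vee b_d)$$
is a single point strictly between $a_0$ and $a_i$. Write this point as $(a_0+\omega_ia_i)/(1+\omega_i)$ with $\omega_i>0$, and put $\omega_0=1$. The map
$$(x_0,x_1,x_2,x_3)\longmapsto\frac{\sum_i\omega_ix_ia_i}{\sum_i\omega_ix_i}$$
identifies the rays of $\mathbf R^4_{\ge0}$ with the points of the tetrahedron. Convex sets correspond to convex cones, $\vee$ to the sum of cones, and $\wedge$ to intersection. Source $a_i$ becomes the unit vector $e_i$, and $w_i$ becomes $e_0+e_i$.

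We use this identification from now on, and name a ray by any non-zero vector on it. A term built from the $e_i$ and $w_i$ has the same cone as its value set in every regular placement. Call a ray *constructible* if it is the value set of such a term.

**Lemma 2.** *Every rational ray in the open convex cone*
$$U=\{x:\ x_3>0,\ \ 0<x_1+x_2+x_3-x_0<\min(x_1,x_2)\}$$
*is constructible, and a term for it can be computed.*

**Proof:** For non-negative integers $i,j$, not both zero, let $r(i,j)=iw_1+jw_2=(i+j,i,j,0)$. Then
$$(r(i,j)\vee e_1)\wedge(w_1\vee e_2)=(i+j,\,i+j,\,j,\,0),$$
$$\big((i+j,\,i+j,\,j,\,0)\vee e_0\big)\wedge(w_1\vee w_2)=r(i+j,j).$$
Symmetrically, we obtain $r(i,i+j)$ from $r(i,j)$. Starting from $r(1,0)$ and $r(0,1)$ and reversing Euclid's algorithm, we construct every rational ray between $w_1$ and $w_2$. The same holds between $w_1$ and $w_3$.

For positive integers $i,j,l$, we have
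$$\big((iw_1+jw_2)\vee w_3\big)\wedge\big((iw_1+lw_3)\vee w_2\big)=iw_1+jw_2+lw_3.$$
This constructs every positive rational ray with $x_0=x_1+x_2+x_3$.

Finally, let $x\in U$ be rational, and put $s=x_1+x_2+x_3-x_0$. Both $x-se_1$ and $x-se_2$ are of the kind just constructed. The vectors $x,e_1,e_2$ are linearly independent, so
$$\big((x-se_1)\vee e_1\big)\wedge\big((x-se_2)\vee e_2\big)=x.\qquad\square$$

The cone $U$ contains $(5,2,2,2)$, so it is non-empty. Choose linearly independent rational vectors $g_1,\dots,g_4\in U$, and **use them as the coordinate basis from now on**. Every rational ray in the new orthant $\mathbf R^4_{\ge0}$ is constructible. By taking joins, we obtain a term for every non-zero rational polyhedral cone in this orthant.

### 4.2 Numbers and Affine Maps

Define
$$\mathcal C=\{(y_0,y_1,y_2):\ y_0,y_2\ge0,\ y_1^2\le y_0y_2\},\qquad\nu(t)=(1,t,t^2).$$
The cone $\mathcal C$ is the closed convex cone generated by the vectors $\nu(t)$, which lie on distinct boundary rays. For $S\subseteq\mathbf R$, let $\mathcal K(S)$ consist of $0$, the interior of $\mathcal C$, and the rays through $\nu(t)$ for $t\in S$.

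The sum of two non-proportional vectors of $\mathcal C$ lies in its interior. Hence $\mathcal K(S)$ is a non-zero convex cone for **every** set $S$. It is monotone in $S$, and
$$\mathcal K(S)\cap\mathcal K(S')=\mathcal K(S\cap S').\tag{1}$$

Let $\varphi(t)=\alpha t+\eta$, with $\alpha>0$ and $\eta$ rational. The invertible linear map
$$\Phi(y)=(y_0,\ \eta y_0+\alpha y_1,\ \eta^2y_0+2\alpha\eta y_1+\alpha^2y_2)$$
satisfies $\Phi\nu(t)=\nu(\varphi(t))$. Thus it maps $\mathcal C$ onto itself, and $\Phi\mathcal K(S)=\mathcal K(\varphi(S))$.

A *chart* is a rational linear map $\mathbf R^3\to\mathbf R^4$ whose four coordinate forms are positive on $\mathcal C-\{0\}$, with any three of them linearly independent. The forms positive on $\mathcal C-\{0\}$ make up a non-empty open set, so charts exist. Fix a chart $E$. The number $t$ is represented by the ray $E\nu(t)$.

**Lemma 3.** *From $\varphi$ one can compute an acyclic subcircuit, the $\varphi$-block, with one input element besides the sources and one output gate. In every regular placement it has the following properties.*

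1. *If the input holds $E\nu(t)$, a run can give the output the value $E\nu(\varphi(t))$, assigning only gates of the block, each at most once.*
2. *If the input is given the set $E\mathcal K(S)$, the gates of the block can be given non-empty convex sets that satisfy (B2), with $E\mathcal K(\varphi(S))$ at the output.*

**Proof:** The map $E\Phi$ is a chart. Choose a chart $E'$ such that any three of the eight forms of $E$ and $E'$ are independent, and likewise for $E\Phi$ and $E'$. Its forms can be chosen one at a time, each avoiding finitely many planes.

The cone $\mathcal C$ has a compact cross-section. So, after multiplying $E'$ by a large integer and then choosing a large integer $\kappa$, we have
$$Ey\le E'y\le\kappa E\Phi y\qquad\text{coordinatewise, for all }y\in\mathcal C.$$
All these requirements are decidable, so $E'$ and $\kappa$ can be found by search.

Replace the coordinate forms one at a time to obtain charts
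$$E_0=E,\ \dots,\ E_4=E',\ \dots,\ E_8=\kappa E\Phi.$$
Let $j$ be the coordinate changed from $E_{r-1}$ to $E_r$, and let $\Pi_r=E_r(\mathbf R^3)\cap\mathbf R^4_{\ge0}$. For every convex cone $K\subseteq\mathcal C$ that contains $0$,
$$(E_{r-1}K+\mathbf R_{\ge0}\,g_j)\cap\Pi_r=E_rK.\tag{2}$$
The inclusion $\supseteq$ holds because $E_ry-E_{r-1}y$ is a non-negative multiple of $g_j$ for $y\in\mathcal C$. For the other inclusion, suppose that $E_{r-1}y+sg_j=E_ry'$ with $y\in K$. The three unchanged forms are independent, so $y'=y$.

Let $h_0$ be the input. For $1\le r\le8$, add the gates
$$h_r=(h_{r-1}\vee g_j)\wedge\Pi_r,$$
using terms for $g_j$ and $\Pi_r$. The output is $h_8$.

For property 1, suppose that $h_{r-1}$ holds $E_{r-1}\nu(t)$. Give the term for $g_j$ its value. Then give the value $E_r\nu(t)$ to the join, to the term for $\Pi_r$, and finally to $h_r$.

For property 2, give the gates in the terms their value sets. Give the join the set $E_{r-1}\mathcal K(S)+\mathbf R_{\ge0}g_j$, and give $h_r$ the set $E_r\mathcal K(S)$. Condition (B2) follows from (2). $\square$

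Geometrically, each step of the block projects one plane onto another through a point. This is where the third dimension is needed.

### 4.3 Undecidability

We use Minsky's theorem [17] in the following form. A two-counter machine has finitely many states. Its instructions increment a counter, or branch on whether a counter is zero and decrement it if it is not. It is undecidable whether a given machine, started in state $q_0$ with both counters zero, reaches its halting state $q_h$ with both counters zero. We say that the machine *halts* if it does.

**Theorem 4.** *For every fixed $d\ge3$ and $f\ge1$, one can compute from a two-counter machine a directed graph that is feasible if and only if the machine halts. Hence feasibility is undecidable, and the set of infeasible graphs is not recursively enumerable.*

**Proof:** Let $\mathbf N=\{0,1,2,\dots\}$, and let the *code* of counter values $(i,j)$ be $2^i3^j$. The machine is described by finitely many *transitions* $(q,\varphi,q',\psi)$. Such a transition means that, for $t\in\mathbf N$, state $q$ with code $\varphi(t)$ is followed by state $q'$ with code $\psi(t)$. For the counter associated with the prime $\pi\in\{2,3\}$, we use:

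- $\varphi(t)=t$ and $\psi(t)=\pi t$, for an increment;
- $\varphi(t)=\pi t$ and $\psi(t)=t$, for a decrement;
- $\varphi(t)=\psi(t)=\pi t+r$, for each $0<r<\pi$, for the zero branch.

**Part I: The circuit.** Start with the sources and forbidden splits of Section 4.1, and add the following.

- A join gate $W$. Its inputs are a term for $E\nu(0)$ and the output of a $(t\mapsto t+1)$-block whose input is $W$.
- For each state $q$, a gate $X_q$, specified below.
- For each transition $(q,\varphi,q',\psi)$, a $\varphi^{-1}$-block with input $X_q$, a meet of its output with $W$, and a $\psi$-block whose input is this meet. The output of the last block is the *output of the transition*.
- One more target, consisting of $X_{q_h}$ and a term for $E\nu(1)$.

The gate $X_q$ is the root of a binary tree of joins. Its leaves are the outputs of the transitions that enter $q$ and, if $q=q_0$, a term for $E\nu(1)$. To ensure at least two leaves, we also include two copies of a term for a rational ray in $E(\operatorname{int}\mathcal C)$.

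This circuit $\mathcal N$ is computable from the machine.

**Part II: If the machine halts, $\mathcal N$ is winning.** A placement that is not regular has a successful run of at most $d$ steps. Consider a regular placement, and first give $X_{q_0}$ the value $E\nu(1)$.

Suppose that the machine next uses transition $(q,\varphi,q',\psi)$ with parameter $t$, and that $X_q$ holds $E\nu(\varphi(t))$. Give $W$ the value $E\nu(0)$, and go around its cycle $t$ times, so that it holds $E\nu(t)$. By Lemma 3, the $\varphi^{-1}$-block can output the same value. Assign this value to the meet, apply the $\psi$-block, and pass $E\nu(\psi(t))$ up the tree to $X_{q'}$.

After finitely many such simulations, $X_{q_h}$ holds $E\nu(1)$. Giving the other element of its target this value completes a successful run. The length of the run is bounded independently of the placement. Thus $\mathcal N$ is winning, and $G(\mathcal N)$ is feasible by Theorem 2.

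**Part III: If the machine does not halt, $\mathcal N$ has a barrier.** Use the placement $p^*$, and give all gates in terms their value sets, which are non-empty. Let $S_q$ be the set of codes with which the machine visits state $q$. Give $W$ the set $E\mathcal K(\mathbf N)$, and give each join in the tree of $X_q$ the set $E\mathcal K(S_q)$. Assign sets inside the blocks by Lemma 3.

The block on the cycle of $W$ has output set $E\mathcal K(\mathbf N+1)$, so (B2) holds at $W$. For a transition $(q,\varphi,q',\psi)$, give its meet the set
$$E\mathcal K\big(\varphi^{-1}(S_q)\cap\mathbf N\big).$$
This satisfies (B2), by (1) and the injectivity of $E$. The output of the transition then has the set
$$E\mathcal K\big(\psi(\varphi^{-1}(S_q)\cap\mathbf N)\big)\ \subseteq\ E\mathcal K(S_{q'}).$$
The inclusion holds because the successor of a reachable configuration is reachable. Since also $1\in S_{q_0}$, condition (B2) holds in all the trees.

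The targets of the forbidden splits satisfy (B3), by the choice of $p^*$. For the remaining target, $1\notin S_{q_h}$, so the ray $E\nu(1)$ is not in $E\mathcal K(S_{q_h})$. The two corresponding subsets of $\mathbf R^d$ are therefore disjoint. Both lie in the two-dimensional plane determined by $E(\mathbf R^3)$. Since $d\ge3$, this plane lies in a hyperplane, and (B3) holds.

Thus $\mathcal N$ has a barrier, and $G(\mathcal N)$ is infeasible by Theorem 1. $\square$

## 5 Graph Conditions and Round Bounds

Conditions NC and SC are decidable, so Theorem 4 shows that neither is tight for $d\ge3$. Explicit examples cover $d=2$ as well.

**Theorem 5.** *For all $d\ge2$ and $f\ge1$, SC is not necessary and NC is not sufficient for feasibility.*

**Proof:** Take a circuit with $d+2$ sources in which every split is forbidden. It is winning by Radon's theorem, so its graph is feasible. Let $L$ and $R$ be two cells, and let $F=\emptyset$. A cell member hears only $f+1\le df$ processes outside its cell. Thus SC fails.

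For NC, take $(d+3)f+1$ cliques, each containing one designated *representative*. For every set of $f+1$ cliques, each clique contains a team of $(d+1)f+1$ processes that hear the corresponding representatives (self-loops are omitted). There are no other edges between cliques.

Place the cliques at distinct points of $[0,1]^d$, no three of them collinear, and let no process be faulty. Each process hears at most $f+1$ values different from its own, all from different cliques. If there are at most $f$, it can drop them all. Otherwise the argument for cell members in Theorem 1 applies. No admissible update moves any process, so the graph is infeasible.

Suppose that some partition violates NC. At least $(d+2)f+1$ representatives lie outside $F$, in at most $d+2$ parts. Hence $f+1$ of them lie in $V_i\cup C$ for some $i$. Choose $j\ne i$ and a process in $V_j$. It hears at most $f$ processes in each $V_h\cup C$ with $h\ne j$, so at most $(d+1)f$ members of its clique lie outside $V_j$. In that clique, the team for the chosen representatives therefore has a member in $V_j$. This member hears $f+1$ processes of $V_i\cup C$, a contradiction. $\square$

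Under SC, the analysis in [3] gives an explicit bound on the number of rounds. No such bound extends to all feasible graphs.

**Theorem 6.** *Fix $d\ge3$ and $f\ge1$. There is no computable function $B$ such that every feasible graph with $n$ processes has a valid iterative algorithm that achieves $\frac12$-agreement within $B(n)$ rounds.*

**Proof:** Suppose that $B$ exists. Given a machine, construct the graph of Theorem 4, and let $n$ be its size. Let $Z$ behave as in Theorem 1. Consider the following statement: for all inputs in $[0,1]^d$, some sequence of $B(n)$ rounds of admissible updates ends in $\frac12$-agreement. This is a first-order sentence over the reals, so its truth is decidable by Tarski's theorem [18].

If the machine halts, the sentence is true. The assumed algorithm makes admissible updates by Lemma 1, and keeping one's state after it terminates is also admissible. If the machine does not halt, the sentence is false by Theorem 1. We could therefore decide halting, a contradiction. $\square$

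## 6 Summary

Synchronous iterative Byzantine consensus has a tight combinatorial condition for scalar inputs in arbitrary directed graphs, and for vector inputs in complete graphs. We have shown that these two results have no computable common generalization: feasibility in directed graphs is undecidable for every fixed $d\ge3$ and $f\ge1$.

For $d=2$, feasibility is hard for the universal theory of the reals, and its decidability remains open. Our constructions use directed edges, so they also leave open the case of undirected graphs.
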